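# Density estimation for one-dimensional dynamical systems: the critical decay of correlations for Lipschitz and Hölder observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimates of the invariant density $f$ of an interval map whose correlations, for $\alpha$-Hölder against bounded observables, are $O(n^{-a})$, with $1/2<\alpha\le1$. If $a>\alpha+1/2$ and $f$ is bounded near almost every point, the Central Limit Theorem of the independent case holds at almost every point, for all bandwidths with $b_n\to0$ and $nb_n\to\infty$. For each $0<a<\alpha+1/2$ we construct a uniformly expanding, Lebesgue-preserving map with two branches for which it fails at almost every point, for a range of polynomial bandwidths. The critical exponent for Lipschitz observables is thus $3/2$. For $1<a<\alpha+1/2$ we also determine the minimax rate for Hölder densities, in integrated squared error on an interior interval. It is polynomially slower than for independent data.

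**Mathematics Subject Classification.** 37E05, 37A25, 60F05, 62G07, 62C20.

**Keywords and phrases:** dynamical systems, decay of correlations, kernel estimates, Central Limit Theorem, minimax lower bounds.

## 1. Introduction

Let $T:[0,1]\to[0,1]$ preserve a probability measure $\mu=f\,dx$. Let $X_0$ have law $\mu$ and put $X_k=T^kX_0$. The kernel estimate of $f$ is
$$\hat f_n(x)=\frac1{nb_n}\sum_{k=0}^{n-1}K\Big(\frac{x-X_k}{b_n}\Big).$$
For bandwidths with $b_n\to0$ and $nb_n\to\infty$, Prieur [9] proves that
$$\sqrt{nb_n}\,\big(\hat f_n(x)-\mathbf E\hat f_n(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ f(x)\int K^2\Big)\tag{1.1}$$
on an explicit set of full $\mu$-measure. Apart from mild regularity of $T$ and $f$, her assumption is
$$|\mathrm{Cov}(\varphi(X_0),\psi(X_n))|\le d_n\|\varphi\|_{BV}\|\psi\|_1,\qquad \sum d_n<\infty .\tag{1.2}$$

The bounded variation norm matters in her proof, because the variation of $K((x-\cdot)/b)$ does not depend on $b$, while its Lipschitz norm blows up. Prieur notes that this restricts the supply of examples, and that her estimates leave little hope of using a Lipschitz or Hölder norm without constraining the bandwidth ([9], Remark 4.3 and the Appendix). Yet for nonuniformly expanding maps the usual information concerns Hölder against bounded observables (Young [13]), that is, the coefficients
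$$\theta_n=\sup\big\{|\mathrm{Cov}(\varphi(X_0),\psi(X_n))|:\ [\varphi]_\alpha\le1,\ \|\psi\|_\infty\le1\big\}.\tag{1.3}$$
Here $[\varphi]_\alpha$ is the $\alpha$-Hölder seminorm on $[0,1]$.

We determine how far (1.1) extends under the condition $\theta_n=O(n^{-a})$. Throughout,
$$\tfrac12<\alpha\le1,\qquad \kappa=\alpha+\tfrac12 .$$

- If $a>\kappa$ and $f$ is bounded near almost every point, then (1.1) holds almost everywhere, with no further condition on the bandwidth and no regularity of $T$ (Theorem 4.1).
- If $a<\kappa$, then (1.1) can fail almost everywhere, for a uniformly expanding map with $f=1$ which satisfies all the assumptions defining the class of [9] except (1.2) (Theorem 5.1).
- If $1<a<\kappa$ and $f$ is bounded, the integrated variance is $O(1/(nb_n^{\kappa/a}))$ (Theorem 3.1). The exponent $\kappa/a$ is optimal, and no other estimator improves the resulting rate for Hölder densities (Theorem 6.1).

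We do not decide whether (1.1) holds when $a=\kappa$.

The closest earlier results are the following. For weakly dependent sequences with the Lipschitz coefficient analogous to (1.3), (1.1) is known when $a>3$ ([9], Theorem A.1; Bardet *et al.* [1], Proposition 4.2). Those theorems apply at a prescribed point, but they require bounded joint densities, which excludes dynamical systems. Ragache and Wintenberger [11] obtain the usual pointwise rate for $s$-smooth densities when the Lipschitz–$\mathbb L^1$ correlations decay with exponent $a>3+1/s$. They also ask about minimax rates under polynomial decay of their coefficients. Hang *et al.* [6] treat geometrically $\mathcal C$-mixing systems. Dedecker and Prieur [4] and Dedecker and Merlevède [3] bound integrated risks without joint densities, through coefficients built on indicator functions (see Remark 3.1).

Section 2 fixes the setting. Section 3 deals with mean squares and Section 4 with the Central Limit Theorem. The counterexample occupies Section 5, and the minimax bound Section 6.

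## 2. Definition of the class $\mathcal T_a$ of transformations

We write $T\in\mathcal T_a$ if $T$ is measurable, preserves $\mu=f\,dx$, and satisfies $\theta_n=O(n^{-a})$.

A *kernel* is a function $K$ of bounded variation, vanishing outside $[-1,1]$, with $\int K=1$. We take its right-continuous version, which almost surely does not change $\hat f_n(x)$, and write $\|dK\|$ for its variation. Bandwidths lie in $(0,1]$, and we often write $b$ for $b_n$. The positive constants $c,C$ may change from line to line.

Let $\mathcal G_k=\sigma(X_j,\ j\ge k)=\sigma(X_k)$, and let $\nu_k$ be the conditional law of $X_0$ given $\mathcal G_k$. Put
$$G_k(t)=(\nu_k-\mu)\big((-\infty,t]\big),\qquad \tau_k=\mathbf E\int|G_k(t)|\,dt .$$
Thus $\tau_k$ is the coefficient $\tau$ of [4], in reversed time. Taking a sign for $\psi$ in (1.3) and integrating by parts, we get, for Lipschitz $\varphi$,
$$\mathbf E\Big|\int\varphi'G_k\Big|\le\theta_k[\varphi]_\alpha .\tag{2.1}$$

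For given $x$ and $b$, set
$$Z_j=K\Big(\frac{x-X_j}b\Big)-\mathbf EK\Big(\frac{x-X_j}b\Big),\qquad S(l,m)=\sum_{l\le j<m}Z_j,$$
$$\rho_k(x,b)=b^{-1/2}\,\|\mathbf E(Z_0|\mathcal G_k)\|_2,\qquad V_n=\max_{1\le m\le n}\frac{\mathrm{Var}\,S(0,m)}{mb}.$$
Empty sums are zero. Since the measure $dK$ has total mass zero,
$$\mathbf E(Z_0|\mathcal G_k)=\int\big(G_k(x-bv)-G_k(x)\big)\,dK(v).\tag{2.2}$$

## 3. Convergence in mean squares

**Theorem 3.1.** *Let $T\in\mathcal T_a$ with $a>1$, and let $f$ be bounded. Then*
$$\int\mathrm{Var}\,\hat f_n(x)\,dx\le\frac Cn\times\begin{cases}b_n^{-1}&\text{if }a>\kappa,\\ b_n^{-1}\log^2(e/b_n)&\text{if }a=\kappa,\\ b_n^{-\kappa/a}&\text{if }1<a<\kappa.\end{cases}$$
*The constant depends only on $\alpha$, $a$, $K$ and on upper bounds for $\|f\|_\infty$ and $\sup_kk^a\theta_k$.*

**Remark 3.1.** In [3, 4] the integrated variance is bounded by $C(nb)^{-1}\sum_{k\le n}\mathbf E\sup_t|G_k(t)|$. For bounded $f$ one has $\mathbf E\sup|G_k|\le C\sqrt{\tau_k}$ [4], so this route gives the order $1/(nb)$ when $\sum\sqrt{\tau_k}<\infty$. The proof below needs only $\sum_i(2^i\tau_{2^i})^{1/2}<\infty$, which halves the required decay exponent of $\tau_k$.

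We use three lemmas. Let $w_h=h^{-1}\mathbf 1_{[0,h]}$ and $G^h=G*w_h$.

**Lemma 3.1.** *For $h\in\{1,\frac12,\frac14,\dots\}$ we have $\mathbf E\int|G_k^h|\le C\theta_kh^{1-\kappa}$. Moreover $\tau_k\le C\theta_k^{1/\kappa}$.*

**Lemma 3.2.** *Let $\nu$ and $\mu=f\,dx$ be compactly supported probability measures, and let $G$ be the distribution function of $\nu-\mu$. Let $M_G$ be the total variation measure of $H=G|G|$. Then*
$$(G(t)-G(t'))^2\le2M_G([t',t])\qquad(t'<t),\tag{3.1}$$
*and, for every bounded Lipschitz function $\chi\ge0$,*
$$\int\chi\,dM_G\le\big(\|\chi'\|_\infty+4\|\chi f\|_\infty\big)\int|G| .\tag{3.2}$$

**Lemma 3.3.** *Let $\tilde Z$ be a bounded, centred, complex function of $X_0$, and let $F:\mathbb R\to\mathbb C$ be $1$-Lipschitz. For $m\le n$ and every integer $J\ge0$,*
$$\big|\mathbf E\,\tilde Z F(S(1,m))\big|\le\sum_{1\le j<2^J}\mathbf E|\tilde ZZ_j|+\sqrt{bV_n}\sum_{i\ge J}2^{i/2}\|\mathbf E(\tilde Z|\mathcal G_{2^i})\|_2 .$$

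The dyadic decomposition in Lemma 3.3 is in the spirit of Maxwell and Woodroofe [7] and Peligrad and Utev [8].

*Proof of Lemma 3.1.* The function $G_k^1$ vanishes outside $[0,2]$, and $\mathbf E|G^1_k(y)|\le\theta_k$ by (2.1). This settles the case $h=1$.

Put $D=G_k^{h/2}-G_k^h$. Then $D(y)=\int\varphi_y'G_k$, where $\varphi_y$ is, up to sign, the tent function on $[y-h,y]$ with height $1/2$. For any signs $\varepsilon_i$, the function $\sum_i\varepsilon_i\varphi_{y+ih}$ is bounded by $1/2$ and is $h^{-1}$-Lipschitz. Its Hölder seminorm is therefore at most $h^{-\alpha}$.

At most $2/h$ of the numbers $D(y+ih)$ are nonzero. Take the $\varepsilon_i$ independent and fair. The Cauchy–Schwarz inequality, Khintchine's inequality and (2.1) give
$$\mathbf E\sum_i|D(y+ih)|\le Ch^{-1/2}\,\mathbf E_\varepsilon\mathbf E\Big|\sum_i\varepsilon_iD(y+ih)\Big|\le C\theta_kh^{-\kappa}.$$
Integration over $y\in[0,h]$ yields $\mathbf E\int|D|\le C\theta_kh^{1-\kappa}$. As $\kappa>1$, summing over the dyadic scales proves the first claim.

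The variation of $G_k$ is at most $2$, so $\int|G_k-G_k^h|\le2h$. Hence $\tau_k\le2h+C\theta_kh^{1-\kappa}$. Since $\theta_k\le1$, we may take $h$ of order $\theta_k^{1/\kappa}$ (or let $h\to0$ if $\theta_k=0$). □

*Proof of Lemma 3.2.* Inequality (3.1) follows from $(y-z)^2\le2\,\big|\,y|y|-z|z|\,\big|$.

By the chain rule for functions of bounded variation, $dH=g\,dG$, where $g\ge0$ and $g=2|G|$ outside the countable set of jumps of $G$. Therefore
$$M_G\le g\,d\nu+g\,d\mu=dH+4|G|f\,dt .$$
Integrate against $\chi$, and use $\int\chi\,dH=-\int\chi'H$ together with $|H|\le|G|$. □

*Proof of Lemma 3.3.* Write
$$F(S(1,m))-F(0)=\big[F(S(1,m))-F(S(2^J,m))\big]+\sum_{i\ge J}\big[F(S(2^i,m))-F(S(2^{i+1},m))\big].$$
The first bracket is at most $\sum_{1\le j<2^J}|Z_j|$ in modulus. The bracket of index $i$ is $\mathcal G_{2^i}$-measurable, with $\mathbb L^2$ norm at most $(2^ibV_n)^{1/2}$. Multiply by $\tilde Z$, condition the term of index $i$ on $\mathcal G_{2^i}$, and apply the Cauchy–Schwarz inequality. □

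*Proof of Theorem 3.1.* Put
$$A_J=\frac1b\sum_{1\le j<2^J}\mathbf E|Z_0Z_j|,\qquad B_J=\sum_{i\ge J}2^{i/2}\rho_{2^i}(x,b).$$
By stationarity, $\mathrm{Var}\,S(0,m)=m\mathbf EZ_0^2+2\sum_{l=1}^m\mathbf EZ_0S(1,l)$. Lemma 3.3 with $F(z)=z$ gives, for $m\le n$,
$$\Big|\frac{\mathrm{Var}\,S(0,m)}{mb}-\frac{\mathbf EZ_0^2}b\Big|\le2A_J+2B_J\sqrt{V_n}.\tag{3.3}$$
Taking the maximum over $m$ and using $2B_J\sqrt{V_n}\le V_n/2+2B_J^2$, we obtain
$$V_n\le2b^{-1}\mathbf EZ_0^2+4A_J+4B_J^2 .\tag{3.4}$$
These two inequalities do not use the boundedness of $f$.

We next show that
$$\int\rho_k(x,b)^2dx\le C\min\big(\theta_k^{1/\kappa},\ \theta_kb^{1-\kappa}\big).\tag{3.5}$$
For a random function $R$, write $\|R\|_*^2=\mathbf E\int R^2$. Lemma 3.2 with $\chi=1$ gives
$$\|G_k(\cdot+z)-G_k\|_*^2\le8\|f\|_\infty|z|\,\tau_k .$$
Together with (2.2), Minkowski's inequality and Lemma 3.1, this proves the first bound in (3.5).

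For the second, apply Lemma 3.2 to $\nu_k*w_h$ and $\mu*w_h$, with $h$ dyadic. With Lemma 3.1 this gives
$$\|G^h_k(\cdot+z)-G^h_k\|_*^2\le C|z|\,\theta_kh^{1-\kappa}.$$
Since $G^{h/2}-G^h=\frac12\big(G^{h/2}-G^{h/2}(\cdot-h/2)\big)$, it follows that $\|G_k^{h/2}-G_k^h\|_*^2\le C\theta_kh^{2-\kappa}$. As $\kappa<2$, we may sum over the finer scales, and we get $\|G_k-G_k^h\|_*^2\le C\theta_kh^{2-\kappa}$. Choosing $h\in(b/2,b]$ yields
$$\|G_k(\cdot+z)-G_k\|_*^2\le C\theta_kb^{2-\kappa}\qquad(|z|\le b).$$
By (2.2), this proves (3.5).

Now use (3.4) with $J=0$, for which $A_0=0$:
$$nb\int\mathrm{Var}\,\hat f_n\le2\int K^2+C\Big(\sum_{i\ge0}2^{i/2}\min\big(2^{-ia/\kappa},\,2^{-ia}b^{1-\kappa}\big)^{1/2}\Big)^2 .$$
If $a>\kappa$, the series is bounded uniformly in $b$. Otherwise, split it at $2^i=b^{-\kappa/a}$. It is $O(\log(e/b))$ if $a=\kappa$, and $O(b^{(1-\kappa/a)/2})$ if $1<a<\kappa$. □

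## 4. A Central Limit Theorem above the critical exponent

**Theorem 4.1.** *Assume that $f$ is bounded in some neighbourhood of almost every point. Assume that $T\in\mathcal T_a$ with $a>\kappa$, or more generally that*
$$\sum_{i\ge0}(2^i\tau_{2^i})^{1/2}<\infty.\tag{4.1}$$
*Then there is a set of full Lebesgue measure, depending only on $(T,\mu)$, at each point $x$ of which the following holds. For every kernel $K$ and every sequence $b_n\to0$,*
$$nb_n\,\mathrm{Var}\,\hat f_n(x)\to f(x)\int K^2 .$$
*If moreover $nb_n\to\infty$, then (1.1) holds.*

**Remark 4.1.** Suppose that the inequality in (1.2) holds with $[\varphi]_1$ in place of $\|\varphi\|_{BV}$. Taking the supremum over a countable dense family of $1$-Lipschitz functions gives $f(X_n)\int|G_n|\le d_n$ almost surely, hence $\tau_n\le d_n$. So, if one keeps the $\mathbb L^1$ norm of $\psi$, the rate $d_n=O(n^{-1}(\log n)^{-2-\delta})$ with $\delta>0$ is enough.

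**Remark 4.2.** The proof applies to any stationary sequence in $[0,1]$ with $\mathbf P(X_j=X_0)=0$ for all $j\ge1$, provided that $\psi(X_n)$ in (1.3) is replaced by a bounded $\mathcal G_n$-measurable variable. After time reversal, it covers $s$-weakly dependent sequences of this kind, in the sense of [9]. For them, at almost every point, the condition $a>3$ of [1, 9] becomes $a>3/2$, and joint densities are not needed.

*Proof of Theorem 4.1.* By Lemma 3.1, $a>\kappa$ implies (4.1).

**Short returns.** We first check that $\mathbf P(X_j=X_0)=0$ for $j\ge1$. Let $B$ be a measurable set of fixed points of $T^j$. Then $T^{-jn}B\supset B$, so these sets coincide modulo $\mu$. As $\tau_k$ decreases to $0$, we get, for Lipschitz $\varphi$,
$$\mathrm{Cov}(\varphi(X_0),\mathbf 1_B(X_0))=\mathrm{Cov}(\varphi(X_0),\mathbf 1_B(X_{jn}))\to0 .$$
Thus $\mu(B)\in\{0,1\}$ for every such $B$. Since $\mu$ has no atoms, the fixed points of $T^j$ form a null set.

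Let $g_{j,\delta}(y)=f(y)\,\mathbf P(|X_j-X_0|\le\delta\mid X_0=y)$. For $2b\le\delta$,
$$\mathbf P(|X_0-x|\le b,\ |X_j-x|\le b)\le\int_{x-b}^{x+b}g_{j,\delta}.$$
Apply Lebesgue's differentiation theorem, then let $\delta\to0$ along a sequence. For almost every $x$ and all $j\ge1$ we obtain
$$\mathbf P(|X_0-x|\le b,\ |X_j-x|\le b)=o(b)\qquad(b\to0).\tag{4.2}$$

**Long returns.** We discard bad points by a maximal inequality, as Collet [2] does for closest returns. Let $\bar M_k=\mathbf EM_{G_k}$. By (2.2) and (3.1),
$$\rho_k(x,b)^2\le2\|dK\|^2\,b^{-1}\bar M_k([x-b,x+b]).\tag{4.3}$$
Let $U$ be a compact interval such that $f$ is bounded on its $2b_0$-neighbourhood, for some $b_0>0$. Countably many such intervals cover almost all of $[0,1]$. By (3.2), $\bar M_k$ gives mass at most $C\tau_k$ to the $b_0$-neighbourhood of $U$. Put
$$M_k^*(x)=\sup_{b<b_0}b^{-1}\bar M_k([x-b,x+b]).$$
The Hardy–Littlewood inequality bounds the measure of $\{x\in U:M_k^*(x)>y\}$ by $C\tau_k/y$. Hence $\int_U\sqrt{M_k^*}\le C\sqrt{\tau_k}$. By (4.1), for almost every $x\in U$ the sums
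$$B_J^*(x)=\sum_{i\ge J}\big(2^iM^*_{2^i}(x)\big)^{1/2}$$
are finite, and so tend to $0$ as $J\to\infty$.

**The variance.** Fix a Lebesgue point $x$ of $f$ which has this property and satisfies (4.2). Then $b^{-1}\mathbf EZ_0^2\to f(x)\int K^2$. For fixed $J$ we have $A_J\to0$, and $B_J\le CB_J^*(x)$ once $b<b_0$. By (3.4), $V_n$ stays bounded. Letting $n\to\infty$ and then $J\to\infty$ in (3.3), with $m=n$, proves the first assertion.

**The limit law.** We use the characteristic function form of Lindeberg's method, as in [1]. Fix $t\ne0$ and put $\xi=t/\sqrt{nb}$. The function $\tilde K=(e^{\mathrm i\xi K}-1)/\xi$ satisfies $|\tilde K|\le|K|$ and $\|d\tilde K\|\le\|dK\|$. So (2.2) and (4.3) hold for $\tilde K$ as well.

Apply Lemma 3.3 to the centred version of $\tilde K((x-X_0)/b)$ and to $F(z)=e^{\mathrm i\xi z}/\xi$. For fixed $J$, uniformly in $1\le m\le n$,
$$\big|\mathbf Ee^{\mathrm i\xi S(0,m)}-\mathbf Ee^{\mathrm i\xi Z_0}\,\mathbf Ee^{\mathrm i\xi S(1,m)}\big|\le\xi^2b\,\big(o(1)+CB_J^*(x)\big).$$
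Since $\xi^2b=t^2/n$, stationarity and induction on $m$ give
$$\big|\mathbf Ee^{\mathrm i\xi S(0,n)}-(\mathbf Ee^{\mathrm i\xi Z_0})^n\big|\le t^2\big(o(1)+CB_J^*(x)\big).$$
As $J$ is arbitrary, the left side tends to $0$. Finally $Z_0$ is bounded and $\xi\to0$, so $(\mathbf Ee^{\mathrm i\xi Z_0})^n\to\exp(-\frac12t^2f(x)\int K^2)$. □

## 5. An expanding map below the critical exponent

**Theorem 5.1.** *Let $0<a<\kappa$, $\gamma=\kappa/a$ and $L\ge1$. There is a map $T:[0,1]\to[0,1]$ with the following properties.*

1. *$T$ preserves Lebesgue measure. It has two continuous increasing full branches, on $[0,\frac12)$ and $[\frac12,1]$, whose difference quotients lie in $[\frac32,3]$.*
2. *$T\in\mathcal T_a$.*
3. *For almost every $x$, the following holds. Let $K$ be a kernel with $\int|K|\le L$. Let $nb_n^\gamma\to\infty$, and let $b_n=O(n^{-c})$ for some $c>0$. Then, for every $\delta>0$,*
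$$\sup_{z\in\mathbb R}\ \mathbf P\Big(|\hat f_n(x)-z|\le\frac{b_n^\delta}{\sqrt{nb_n^\gamma}}\Big)\longrightarrow0.\tag{5.1}$$

**Remark 5.1.** Since $\gamma>1$, (5.1) shows that $\sqrt{nb_n}\,|\hat f_n(x)-z_n|\to\infty$ in probability, whatever the centring $z_n$. The classes $\mathcal T_a$ decrease with $a$, and $\gamma\to1$ as $a\to\kappa$. Hence, for every kernel, every $\beta\in(0,1)$ and every $a<\kappa$, some map in $\mathcal T_a$ violates (1.1) almost everywhere with $b_n=n^{-\beta}$. By Fatou's lemma, (5.1) also shows that the exponent $\kappa/a$ in Theorem 3.1 cannot be lowered.

**Remark 5.2.** Each iterate of $T$ has finitely many monotone expanding branches, and $f=1$. So the assumptions of [9] on one-sided limits, periodic points and continuity of $f$ all hold.

The idea is to let the local frequency of visits fluctuate slowly, with independent signs at different places. The kernel estimate sees one of these signs. A Hölder observable averages over all of them, and gains a square root.

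### 5.1. Construction

We build a stationary sequence $(\omega_k)_{k\in\mathbb Z}$ in $\{-1,1\}$ and then realize the shift as an expanding map. The second step is classical; see Quas [10].

A *link* is a pair of integers $e=(i,j)$ with $j\ge i+2$. Its *length* is $|e|=j-i-1$. Let
$$p_l=c_0e^{-\sqrt l},\qquad \pi_\lambda=\sum_{l\ge\lambda}p_l,$$
where $c_0>0$ is so small that $\sum_{l\ge1}(l+1)p_l\le1/(50L)$. Each link $e$ is *proposed* with probability $p_{|e|}$, independently of the others. Let $\Pi$ be the set of proposed links. A link of $\Pi$ is *kept* if no other link of $\Pi$ has the same left end or the same right end.

Suppose that a sign $\sigma_u(i)\in\{-1,1\}$ is given for each nonempty word $u$ on $\{-1,1\}$ and each $i\in\mathbb Z$. For a finite interval $W\subset\mathbb Z$ and $w\in\{-1,1\}^W$, define
$$\mathbf P(\omega_W=w\mid\sigma,\Pi)=D_w(\sigma,\Pi):=2^{-|W|}\prod_{\substack{(i,j)\text{ kept}\\ i,j\in W}}\Big(1+\tfrac13\,w_iw_j\,\sigma_{w_{i+1}\cdots w_{j-1}}(i)\Big).\tag{5.2}$$
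The last letter of $w$ occurs in at most one factor, and the mean of that factor over this letter is $1$. The same is true of the first letter. So (5.2) is a consistent family of probability laws. Adding a letter at either end multiplies $D_w$ by a number in $[\frac13,\frac23]$.

We now make the signs random. The processes $\sigma_u(\cdot)$ are stationary, independent of each other, and independent of $\Pi$. At each time $i$, with probability $r_u$, the sign $\sigma_u(i)$ is *refreshed*, that is, drawn as a new fair sign. Otherwise $\sigma_u(i)=\sigma_u(i-1)$. We choose
$$r_u=m(u)^\gamma,\qquad\text{where } m(u)=\mathbf P(\omega_1\cdots\omega_{|u|}=u).$$
This is a valid recursion on $|u|$, because by (5.2) the number $m(u)$ involves only the signs of shorter words.

The sequence $\omega$ is stationary, and adding a letter at either end of $u$ multiplies $m(u)$ by a number in $[\frac13,\frac23]$. In particular
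$$3^{-|u|}\le m(u)\le(2/3)^{|u|}.$$

For each $l$, divide $[0,1]$ into closed intervals $I_w$ of length $m(w)$, $|w|=l$, in lexicographic order. These partitions are nested. Let $X_k$ be the point common to all the intervals $I_{\omega_k\cdots\omega_{k+l}}$. It is uniformly distributed.

Let $T$ map $I_{\epsilon w}$ increasingly onto $I_w$ for every letter $\epsilon$ and every word $w$, with the convention $T(\frac12)=0$. Then $X_{k+1}=TX_k$ almost surely. Since $m(w)/m(\epsilon w)\in[\frac32,3]$, assertion 1 of Theorem 5.1 holds.

### 5.2. Two lemmas

Let $q$ and $\lambda$ be positive integers. Call a word or a link *long* if its length is at least $\lambda$, and *short* otherwise. Let $\mathcal S$ be the $\sigma$-field generated by the signs of the long words.

**Lemma 5.1.** *Let $A$ be a function of $(\omega_j)_{0\le j<q}$ and $B$ a function of $(\omega_j)_{j\ge n}$, both bounded by $1$. If $n\ge\max(2q,9^{\gamma\lambda})$, then for every $\beta>0$,*
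$$\mathbf E|\mathrm{Cov}(A,B\mid\mathcal S)|\le C_\beta n^{-\beta},$$
*where $C_\beta$ does not depend on $n$, $q$, $\lambda$, $A$ or $B$.*

For a bounded function $\varphi$ on $[0,1]$ and a word $w=w_0\cdots w_{q-1}$, let $\varphi_q(w)$ be the mean of $\varphi$ on $I_w$. Put
$$\Psi=\mathbf E\big(\varphi_q(\omega_0\cdots\omega_{q-1})\mid\mathcal S\big).$$
Averaging (5.2) over $\Pi$ and the short signs defines $\Psi$ for every configuration of the long signs. It depends only on the $\sigma_u(i)$ with $i\ge0$ and $i+|u|+1<q$. We write $\partial_{u,i}$ for the value at $\sigma_u(i)=1$ minus the value at $\sigma_u(i)=-1$, the other signs being fixed.

**Lemma 5.2.** *Assume $q\pi_\lambda\le1/(100L)$. Let $u$ be long, $i\ge0$ and $j=i+|u|+1<q$. For every configuration of the long signs,*
$$\partial_{u,i}\Psi=\tfrac23\,p'\sum_{w:\ w_{i+1}\cdots w_{j-1}=u}w_iw_j\,\varphi_q(w)\,Q(w),\tag{5.3}$$
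*where $p_{|u|}/2\le p'\le p_{|u|}$, and $Q$ is a probability law with $|Q(w)/m(w)-1|\le1/(2L)$. Moreover*
$$|\partial_{u,i}\Psi|\le p_{|u|}\sum_{|v|=i+1}m(vu)\,\mathrm{osc}(\varphi,I_{vu}).\tag{5.4}$$

*Proof of Lemma 5.1.* Say that $(i,j)$ *covers* $k$ if $i<k\le j$. Call $k$ a *cut* if no proposed link covers it. If $[q,n]$ contains a cut, then (5.2) factorizes there, and $A$ and $B$ are independent given $(\sigma,\Pi)$.

The probability that a proposed link of length at least $\sqrt n$ covers a point of $[q,n]$ is at most $\sum_{l\ge\sqrt n}(n+l+1)p_l$. Choose at least $c\sqrt n$ points of $[q,n]$ at mutual distances larger than $\sqrt n+1$. The events that these points are covered by a proposed link of length less than $\sqrt n$ are independent. Each has probability at most $\sum(l+1)p_l\le\frac12$. So the probability that $[q,n]$ contains no cut is $O(n^{-\beta})$ for every $\beta$.

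It remains to bound $\mathrm{Cov}(\bar A,\bar B\mid\mathcal S)$, where the bars denote conditional expectations given $(\sigma,\Pi)$. The variable $\bar A$ depends only on the links with an end in $[0,q)$ and on the signs at times in $[0,q)$. The same holds for $\bar B$ with $[n,\infty)$.

Resample independently the links joining these two intervals, and the short signs at time $q-1$. Keep all later refreshments unchanged. Given $\mathcal S$, this produces a copy of $\bar B$ which is independent of $\bar A$. The copy equals $\bar B$ unless a joining link is proposed in one of the two samples, or some short word is not refreshed during $[q,n]$. This event has probability at most
$$2q\pi_{n-q}+2^\lambda\exp(-3^{-\gamma\lambda}n/2)\le n\,\pi_{\lceil n/2\rceil}+ne^{-\sqrt n/2},$$
which is again $O(n^{-\beta})$. □

*Proof of Lemma 5.2.* Adding one link to $\Pi$ creates or removes at most three factors in (5.2). It therefore multiplies $D_w$ by a number in $[\frac14,4]$.

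Let $\Gamma$ be a family of links with $p(\Gamma):=\sum_{e\in\Gamma}p_{|e|}<\infty$. The number $N=|\Pi\cap\Gamma|$ is independent of $\Pi\setminus\Gamma$. It satisfies $\mathbf E4^N\le e^{3p(\Gamma)}$ and $\mathbf E4^{-N}\ge4^{-p(\Gamma)}$. Thus, for fixed $\sigma$,
$$e^{-3p(\Gamma)}\le\frac{\mathbf E_\Pi D_w(\sigma,\Pi)}{\mathbf E_\Pi D_w(\sigma,\Pi\setminus\Gamma)}\le e^{3p(\Gamma)}.\tag{5.5}$$

First let $\Gamma$ consist of the long links with an end in $[0,q)$. Then $p(\Gamma)\le2q\pi_\lambda$, and the denominator does not involve the long signs. Averaging over the short signs, and then over all signs, we find
$$e^{-12q\pi_\lambda}\le\frac{\mathbf P(\omega_0\cdots\omega_{q-1}=w\mid\mathcal S)}{m(w)}\le e^{12q\pi_\lambda}.\tag{5.6}$$

Next let $e=(i,j)$, and let $\Gamma_e$ consist of all links with left end $i$ or right end $j$. Then $p(\Gamma_e)\le2\pi_1\le1/(50L)$. Put
$$Q(w)=\mathbf E\big(D_w(\sigma,\Pi\setminus\Gamma_e)\mid\mathcal S\big).$$
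By (5.5) and (5.6), $|\log(Q(w)/m(w))|\le0.18/L$, which gives the required bound on $Q$.

The sign $\sigma_u(i)$ occurs in (5.2) only in the factor of $e$. The link $e$ is kept exactly when $\Pi\cap\Gamma_e=\{e\}$. This event is independent of $\Pi\setminus\Gamma_e$, and its probability $p'$ lies in $[p_{|u|}/2,p_{|u|}]$. On it, the other kept links are those of $\Pi\setminus\Gamma_e$. This proves (5.3).

No link of $\Pi\setminus\Gamma_e$ has right end $j$. So under $Q$ the letter $w_j$ is fair given $w_0\cdots w_{j-1}$. In (5.3) we may therefore subtract a constant from $\varphi_q$ on each set $\{w_0\cdots w_{j-1}=vu\}$. Since $Q\le\frac32m$, (5.4) follows. □

### 5.3. Decay of correlations

*Proof of Theorem 5.1, assertion 2.* For large $n$, take
$$q=\lceil10\log n\rceil,\qquad\lambda=\Big\lfloor\frac{\log n}{\gamma\log9}\Big\rfloor .$$
Both lemmas apply. Let $[\varphi]_\alpha\le1$, $\varphi(0)=0$ and $\|\psi\|_\infty\le1$. Replacing $\varphi(X_0)$ by $\varphi_q(\omega_0\cdots\omega_{q-1})$ causes an error of at most $(2/3)^{\alpha q}\le n^{-2}$. By Lemma 5.1,
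$$\mathrm{Cov}(\varphi(X_0),\psi(X_n))=\mathrm{Cov}\big(\Psi,\mathbf E(\psi(X_n)\mid\mathcal S)\big)+O(n^{-2}).$$

The variable $\mathbf E(\psi(X_n)\mid\mathcal S)$ is bounded by $1$ and depends only on the long signs at times $\ge n$. Let $\Phi$ be the conditional expectation of $\Psi$ given those signs. The last covariance is then at most $\sqrt{\mathrm{Var}\,\Phi}$ in modulus. By the Markov property, $\Phi$ is a function of the independent fair signs $\sigma_u(n)$, $\lambda\le|u|<q$.

For $|v|=i+1$ we have $m(vu)\le(2/3)^{i+1}m(u)$, and $\sum_vm(vu)=m(u)$. So (5.4) gives
$$\sum_i\sup|\partial_{u,i}\Psi|\le Cp_{|u|}\,m(u)^{1+\alpha}.$$
The chain $\sigma_u$ is reversible. Its laws on $[0,q)$ given $\sigma_u(n)=1$ and given $\sigma_u(n)=-1$ can thus be coupled so as to differ with probability at most $(1-r_u)^{n-q}\le e^{-nr_u/2}$. Hence changing $\sigma_u(n)$ changes $\Phi$ by at most $Cp_{|u|}m(u)^{1+\alpha}e^{-nr_u/2}$.

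Since $2+2\alpha=1+2\kappa$ and $\sum_{|u|=l}m(u)=1$, the Efron–Stein inequality yields
$$\mathrm{Var}\,\Phi\le C\sum_lp_l^2\sum_{|u|=l}m(u)\cdot m(u)^{2\kappa}e^{-nm(u)^\gamma}\le C\sup_{y>0}y^{2\kappa}e^{-ny^\gamma}\le Cn^{-2a}.$$
As $a<2$, we conclude that $\theta_n=O(n^{-a})$. □

### 5.4. Fluctuations of the estimate

*Proof of Theorem 5.1, assertion 3.* It is enough to consider $\delta<\min(1,(\gamma-1)/3)$. Note that $\log(1/b)\asymp\log n$.

**Choice of a word.** Let $x$ not be an endpoint of any $I_w$, and let $x_0x_1\cdots$ be its code. By the Borel–Cantelli lemma, almost every $x$ has the following two properties for all large $l$.

- The distance from $x$ to the boundary of $I_{x_0\cdots x_{l-1}}$ exceeds $l^{-2}m(x_0\cdots x_{l-1})$. Indeed, this fails on a set of measure at most $2l^{-2}$.
- The word $x_1\cdots x_l$ has no period $i\le l/2$. Indeed, it has period $i$ on a set of measure at most $(2/3)^{l-i}$.

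Fix such an $x$. For small $b$, let $\ell$ be the largest integer such that $[x-b,x+b]$ lies in the interior of $I_{x_0\cdots x_{\ell+1}}$. Put $u=x_1\cdots x_\ell$. The first property, with $l=\ell+3$, gives
$$2b\le m(u)\le27(\ell+3)^2b.\tag{5.7}$$
In particular
$$(1-o(1))\frac{\log(1/b)}{\log3}\le\ell\le\frac{\log(1/b)}{\log(3/2)} .$$

Take
$$\varphi(y)=K\Big(\frac{x-y}b\Big),\qquad q=\lceil10\log n\rceil,\qquad \lambda=\Big\lfloor\frac{\delta\log(1/b)}{\gamma\log9}\Big\rfloor .$$
For large $n$ we have $\lambda\le\ell<q-1$, and Lemma 5.2 applies. Lemma 5.1 applies to all lags at least $b^{-\delta}$.

**Reduction to the long signs.** Put
$$\phi_k=\varphi_q(\omega_k\cdots\omega_{k+q-1}),\qquad\Lambda=\sum_{k=0}^{n-1}\mathbf E(\phi_k\mid\mathcal S).$$
We have $\mathbf E|\varphi(X_k)-\phi_k|\le\|dK\|(2/3)^q=O(n^{-4})$.

For $|k-l|\le b^{-\delta}$ we bound $\mathbf E\,\mathrm{Cov}(\phi_k,\phi_l\mid\mathcal S)$ by $\mathbf E\phi_0^2\le Cb$. For the other pairs we use Lemma 5.1 with $\beta$ large. This gives
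$$\mathbf E\Big(\sum_{k=0}^{n-1}\phi_k-\Lambda\Big)^2\le Cnb^{1-\delta}.$$
Set $y_n=b^\delta(nb^{2-\gamma})^{1/2}$. Since $3\delta<\gamma-1$,
$$nb\,\hat f_n(x)=\Lambda+o_{\mathbf P}(y_n).\tag{5.8}$$

**Monotonicity in the signs of $u$.** Let $\epsilon=x_0x_{\ell+1}\in\{-1,1\}$. The function $\varphi_q$ vanishes on the words which do not begin with $x_0\,u\,x_{\ell+1}$. Also
$$\sum_w\varphi_q(w)m(w)=b,\qquad\sum_w|\varphi_q(w)|m(w)\le Lb .$$
Hence (5.3) gives
$$\epsilon\,\partial_{u,0}\Psi\ge\frac23\cdot\frac{p_\ell}2\cdot\frac b2=\frac{p_\ell b}6 .$$

For $1\le i\le\ell/2$, a nonzero term in (5.3) would force $u$ to have period $i$. So $\partial_{u,i}\Psi=0$ for these $i$.

For fixed $i$, the intervals $I_{vu}$ have disjoint interiors, so the oscillations in (5.4) add up to at most $\|dK\|$. By (5.7),
$$\sum_{i>\ell/2}\sup|\partial_{u,i}\Psi|\le Cp_\ell(2/3)^{\ell/2}m(u)=o(p_\ell b).$$

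Now $\Lambda$ is the sum of the time shifts of $\Psi$ by $0,\dots,n-1$. Therefore, for large $n$ and every configuration of the long signs,
$$\epsilon\,\partial_{u,t}\Lambda\ge p_\ell b/7\qquad(0\le t<n).\tag{5.9}$$

**Anticoncentration.** The refreshment times of $\sigma_u$ divide $\mathbb Z$ into runs. Given these times, the runs carry independent fair signs.

Let $R=\lceil1/r_u\rceil$, and take $\lfloor n/(3R)\rfloor$ disjoint blocks of length $3R$ in $[0,n)$. Independently, and with probability bounded below, each block has a refreshment in its first and last thirds and none in its middle third. Such a block contains a run of length at least $R$. Since $nr_u\ge nb^\gamma\to\infty$, with probability tending to $1$ the interval $[0,n)$ contains $N\ge cnb^\gamma$ runs of length at least $R$.

Condition on the refreshment times of $\sigma_u$ and on all long signs except those of these $N$ runs. By (5.9) and (5.7), $\epsilon\Lambda$ becomes a function on $\{-1,1\}^N$ which increases by at least
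$$d=p_\ell bR/7\ge b^{1-\gamma+o(1)}$$
whenever one coordinate is raised.

We follow Erdős's argument for the Littlewood–Offord problem [5]. The points at which $\Lambda$ lies in a given interval of length less than $d$ form an antichain. By Sperner's theorem, an antichain has probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le N^{-1/2}$. Therefore
$$\sup_z\mathbf P(|\Lambda-z|\le2y_n)\le\frac{C(1+y_n/d)}{\sqrt{nb^\gamma}}+o(1)\le\frac C{\sqrt{nb^\gamma}}+b^{\delta-o(1)}+o(1)\longrightarrow0 .$$
Combining this with (5.8) and dividing by $nb$ proves (5.1). □

## 6. A lower bound for arbitrary estimators

For $s>0$, let $\mathcal C(a,s)$ be the set of pairs $(T,f)$ such that $T$ preserves $f\,dx$, $\theta_k\le k^{-a}$ for all $k\ge1$, and $f$ has Hölder norm of order $s$ at most $2$ on $[0,1]$. We measure the error on $[\frac14,\frac34]$ in order to avoid boundary bias.

**Theorem 6.1.** *Let $1<a<\kappa$, $\gamma=\kappa/a$ and $s>0$. Then, as $n\to\infty$,*
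$$\inf_{\tilde f_n}\ \sup_{(T,f)\in\mathcal C(a,s)}\mathbf E\int_{1/4}^{3/4}(\tilde f_n-f)^2\ \asymp\ n^{-2s/(2s+\gamma)},$$
*where the infimum runs over all estimators based on $X_0,\dots,X_{n-1}$. A kernel estimate attains this rate.*

**Remark 6.1.** For independent data the exponent is $2s/(2s+1)$. The maps used in the lower bound have finitely many branches, but their number grows with $n$. We make no minimax claim for maps with a bounded number of branches.

*Proof.* For the upper bound, take a kernel whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish. The squared bias is $O(b^{2s})$ by Taylor's formula. Apply Theorem 3.1 with $b=n^{-1/(2s+\gamma)}$.

For the lower bound, we first construct random sequences and then imitate them by maps.

**A family of random sequences.** Let $M=\lceil n^{1/(2s+\gamma)}\rceil$, $h=1/(2M)$ and $r=h^\gamma$, with $n$ so large that $h^s\le\frac12$. Let $g\ne0$ be smooth, supported in $(0,1)$, with $\int g=0$ and $|g|\le\frac12$. Put $g_j(y)=g((y-\frac14)/h-j)$ for $0\le j<M$.

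For $v\in\{-1,1\}^M$, let $(\zeta_k)$ be the following stationary chain on $\{-1,1\}^M$. At each step it is refreshed with probability $r$, and otherwise stays in place. A refreshed value has independent coordinates with means $h^sv_j$. Given $\zeta$, let the variables $Y_k$ be independent, with densities $1+\sum_j\zeta_k(j)g_j$ on $[0,1]$. Their marginal density is
$$f_v=1+h^s\sum_jv_jg_j .$$

If $[\varphi]_\alpha\le1$, then $|\int\varphi g_j|\le\|g\|_\infty h^{1+\alpha}$. Let $B$ be a function of $(\zeta_l,Y_l)_{l\ge k}$ bounded by $1$, where $k\ge1$. By reversibility,
$$|\mathrm{Cov}(\varphi(Y_0),B)|\le(1-r)^k\,\mathbf E\Big|\sum_j(\zeta_k(j)-h^sv_j)\int\varphi g_j\Big|\le\|g\|_\infty h^\kappa e^{-kh^\gamma}.\tag{6.1}$$
Multiply $g$ by a small constant, independent of $n$. We may then assume that (6.1) is at most $\frac12k^{-a}$ for all $k\ge1$, and that every $f_v$ has Hölder norm at most $2$.

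Let $P_v$ be the law of $(Y_0,\dots,Y_{n-1})$. Suppose that $v$ and $v'$ differ in one coordinate. Revealing $\zeta_0,\dots,\zeta_{n-1}$ and the refreshment times can only increase the Kullback–Leibler divergence. Hence
$$\mathrm{KL}(P_v,P_{v'})\le C(1+nr)h^{2s}\le C .$$
The total variation distance between $P_v$ and $P_{v'}$ is therefore at most $1-c$.

**From sequences to maps.** Divide $[0,1]$ into $N\ge4$ equal cells, and let $C_k$ be the cell containing $Y_k$. Then $(C_k,\zeta_k)$ is a stationary Markov chain with finitely many states and positive transitions. A cylinder of length $l$ has probability at most $(2/N)^l\le4N^{-1}2^{-l}$.

Order the states first by cell and then by $\zeta$. As in Section 5.1, represent the cylinders by nested intervals in lexicographic order, but now give each interval an $f_v\,dx$-measure equal to the probability of its cylinder. The shift becomes a map $T_v$ preserving $f_v\,dx$. Its orbit $(X_k^0)$ satisfies $X^0_k\in C_k$.

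Identify each cell with $\mathbb R/\mathbb Z$ through the conditional distribution function of $f_v$ on that cell. For $\eta\in(\mathbb R/\mathbb Z)^N$, let $R_\eta$ rotate the $i$-th cell by $\eta_i$. This bijection preserves $f_v\,dx$. It has at most one discontinuity inside each cell, and it is $3$-Lipschitz on each of the resulting pieces. Put
$$T_{v,\eta}=R_\eta T_vR_\eta^{-1},\qquad X_k=R_\eta X_k^0 .$$

We claim that $(T_{v,\eta},f_v)\in\mathcal C(a,s)$ for all $v$ and $\eta$ when $N$ is large. Let $[\varphi]_\alpha\le1$, $\|\psi\|_\infty\le1$, $k\ge1$ and $l=\lceil k/2\rceil$. Let $U$ be the conditional expectation of $\varphi(X_0)$ given the first $l$ states of the chain.

The cylinders of length $l$ which contain a discontinuity of $R_\eta$ in their interior have total probability at most $4\cdot2^{-l}$. On each of them, $\varphi(X_0)$ oscillates by at most $N^{-\alpha}$. On each of the others, it oscillates by at most $C(N^{-1}2^{-l})^\alpha$. Thus
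$$\mathbf E|\varphi(X_0)-U|\le CN^{-\alpha}2^{-\alpha l}.$$
The variable $U-\varphi(Y_0)$ is bounded by $N^{-\alpha}$ and depends only on $(\zeta_j,Y_j)_{j<l}$. Its covariance with $\psi(X_k)$ is therefore at most $2N^{-\alpha}(1-r)^{k-l+1}$ in modulus. With (6.1), we obtain
$$\theta_k\le\tfrac12k^{-a}+CN^{-\alpha}\big(2^{-\alpha k/2}+e^{-rk/2}\big).$$
For $N$ large enough, depending on $n$, this is at most $k^{-a}$ for all $k\ge1$. The claim is proved.

**Conclusion.** Draw the $\eta_i$ independently and uniformly, and let $P_v^N$ be the resulting mixture law of $(X_0,\dots,X_{n-1})$. The cells $C_0,\dots,C_{n-1}$ are distinct except on an event of probability at most $n^2/N$. When they are distinct, the $X_k$ are conditionally independent given the chain, and $X_k$ has the law $f_v\,dx$ conditioned on $C_k$.

So $P_v^N$ is within $n^2/N$, in total variation, of the law with density
$$\mathbf P\big(C_k=C(y_k),\ 0\le k<n\big)\prod_{k=0}^{n-1}\frac{f_v(y_k)}{\int_{C(y_k)}f_v},$$
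where $C(y)$ is the cell of $y$. As $N\to\infty$ with $n$ fixed, this converges pointwise to the continuous density of $P_v$. By Scheffé's lemma, $P_v^N\to P_v$ in total variation.

For large $N$, the laws $P_v^N$ and $P^N_{v'}$ are thus at distance at most $1-c/2$ whenever $v$ and $v'$ differ in one coordinate. Assouad's lemma ([12], Theorem 2.12) then says that every estimator of $v$ misses at least $cM/4$ coordinates on average, for some $v$.

Given $\tilde f_n$, estimate $v_j$ by the sign of $\int\tilde f_ng_j$. Each missed coordinate contributes at least $h^{2s+1}\int g^2$ to the integrated squared error. The supremum over $\eta$ dominates the mean over $\eta$, so the minimax risk is at least a constant times
$$Mh^{2s+1}\asymp n^{-2s/(2s+\gamma)}.\qquad\square$$
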